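\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On Variance Weighted KS Statistics with\\ Heavy Tails and Logarithmic Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper finds the null distribution of the variance weighted Kolmogorov-Smirnov statistic for a conditional moment inequality when the smallest window holds barely more than $\log n$ observations. The covariate may have any dimension, and $2+\delta$ moments suffice. Earlier limit theorems need exponential moments and more than $(\log n)^4$ observations per window. With three moments, a critical value that involves only a variance is valid above $(\log n)^3$ observations, while below this order its size can tend to one. Under a H\"older condition, the limit remains extreme value for the smaller windows, with a centering that depends on the whole conditional distribution. Estimating the centering gives a test of asymptotically exact level whenever the inequality binds, even if it binds at a single point.
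\end{abstract}

\section{Introduction}

This paper studies the variance weighted Kolmogorov-Smirnov (KS) statistic of \citet{arm12}, which is the most negative studentized moment among windows whose sample standard deviation is at least $\underline\sigma_n$. The smallest such windows hold on the order of $v=n\underline\sigma_n^2$ observations. For a covariate of any dimension and an outcome with more than two moments, we obtain the asymptotic distribution for every sequence $\underline\sigma_n\to0$ with $v/\log n\to\infty$. There are two ranges. For larger $v$, the limit involves a single variance and requires no smoothness. For smaller $v$, where we impose a H\"older condition, it involves the entire conditional distribution of the outcome. We locate the boundary between the two ranges and give a feasible critical value for the second. When the outcome is conditionally symmetric, we also obtain the limit with no truncation at all.

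The closest results are those of \citet{arm12} and \citet{ac16}. The first treats a scalar covariate and a bounded outcome, and requires $v/(\log n)^5\to\infty$. The second allows several covariates and truncates the side lengths of the window instead of its variance. It assumes exponential moments and a continuous conditional variance, and it lowers the power of the logarithm from five to four. When the inequality binds on only part of the support, its theorem gives a bound on the distribution. Theorem \ref{thm1} below covers both statistics. It lowers the power to three, which is best possible, using three moments and no continuity. Theorems \ref{thm2} and \ref{thm3} concern a range that neither paper reaches. On the other hand, \citet{ac16} allow several inequalities and a general convex support and give results that are uniform in the distribution, while we treat one inequality, a rectangular support and a fixed distribution. \citet{chet18} justifies bootstrap critical values for a related statistic, and \citet{arm14} studies the power gained by variance weighting.

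Our results are also related to work on scan statistics with known variance. \citet{kab11} and \citet{sa16} treat Gaussian noise on rectangles. \citet{kw14} treat an iid random walk with exponential moments. They identify $(\log n)^3$ as the window length at which skewness begins to matter, and Corollary \ref{cor1} contains self-normalized, heteroskedastic counterparts of their constants. The same length appears in \citet{yz19}. \citet{wp22} use self-normalization to obtain conservative scan tests for symmetric errors. The main new difficulty here is that the sample variance both normalizes the moment and selects the windows, and that for small $v$ it cannot be replaced by its expectation in either role.

The proof borrows several ideas. These are the blocking method of \citet{pick69}, in the form used for rectangles by \citet{kab11}, the Chen-Stein method \citep{agg89}, and the linearization of self-normalized sums in \citet{shao97} and \citet{jsw03}. The skewness factor for a single self-normalized sum is in \citet{wang05}. We handle the random truncation with a renewal estimate in the spirit of \citet{ns66}.

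Among other tests of conditional moment inequalities are those of \citet{as13}, \citet{clr13} and \citet{lsw13}. \citet{arm15} obtains exact critical values for an unweighted KS statistic when the inequality binds at finitely many points.

\section{Setup}

The data $(X_i,Y_i)$, $i=1,\ldots,n$, are iid, with $X_i\in[0,1]^d$ and $Y_i$ scalar. With $m(x)=E(Y_i|X_i=x)$, the null hypothesis is
\begin{align}\label{null}
m(X_i)\ge0\quad a.s.
\end{align}
The contact set is $\mathcal X_0=\{x:m(x)=0\}$. A rectangle is a set $R=\prod_{j=1}^d(s_j,s_j+t_j)\subseteq[0,1]^d$, and $|B|$ is the Lebesgue measure of $B$. Let $E_n$ denote the sample mean and let $\hat\sigma^2(R)=E_nY_i^2I(X_i\in R)-[E_nY_iI(X_i\in R)]^2$. The statistic is
\begin{align*}
T_n=\left|\inf_{R:\ \hat\sigma(R)\ge\underline\sigma_n}\frac{E_nY_iI(X_i\in R)}{\hat\sigma(R)}\right|_-,
\end{align*}
where $|x|_-=\max(-x,0)$ and $0/0=0$. We write $T_n'$ for the version used by \citet{ac16}, in which the infimum is over rectangles with all sides at least $\underline t_n$.

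Let $f$ be the density of $X_i$ and let $h(x)=f(x)E(Y_i^2|X_i=x)$. We use the notation
\begin{gather*}
v=n\underline\sigma_n^2,\qquad L=\log(n/v),\qquad \omega(B)=nE[Y_i^2I(X_i\in B)]=n\int_Bh,\\
\varepsilon(\theta)=\sup_xE[Y_i^2\min(1,\theta|Y_i|)\mid X_i=x],\\
q(c,k,r)=(2\log c)^{1/2}+\frac{k\log\log c-\log(2\pi^{1/2})+r}{(2\log c)^{1/2}}.
\end{gather*}
The condition that $\varepsilon(\theta)\to0$ as $\theta\to0$ says that $Y_i^2$ is uniformly integrable under the conditional distributions.

\section{Asymptotic Distribution}

We begin with the range in which only a variance matters.

\begin{theorem}\label{thm1}
Assume (\ref{null}) and the following conditions.
\begin{itemize}
\item[(i)] $f$ is bounded above and bounded away from zero on $[0,1]^d$.
\item[(ii)] $\inf_x var(Y_i|X_i=x)>0$, and $\varepsilon(\theta)\to0$ as $\theta\to0$.
\item[(iii)] $L\to\infty$ and $L\,\varepsilon(\sqrt{L/v})\to0$.
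\end{itemize}
Let $\gamma_0=E[Y_i^2I(X_i\in\mathcal X_0)]$, fix $\gamma>0$ and put $c_n=\gamma/[(d-1)!\,\underline\sigma_n^2]$. Then, for every $r$,
\begin{align}\label{main1}
\liminf_nP\left(\sqrt nT_n\le q(c_n,3d-\tfrac32,r)\right)\ge\exp\left(-(\gamma_0/\gamma)e^{-r}\right).
\end{align}
If instead (iii) holds with $v=n\underline t_n^d$, then
\begin{align}\label{main1b}
\liminf_nP\left(\sqrt nT_n'\le q(\underline t_n^{-d},2d-\tfrac12,r)\right)\ge\exp\left(-|\mathcal X_0|e^{-r}\right).
\end{align}
If $\mathcal X_0$ differs from an open set by a null set, both probabilities converge to the stated bounds. A consistent estimate of $\gamma$ may be used in $c_n$.
\end{theorem}

If $E(|Y_i|^p|X_i)$ is bounded for some $p\in(2,3]$, then $\varepsilon(\theta)=O(\theta^{p-2})$. Condition (iii) then holds whenever $\underline\sigma_n\to0$ and
\begin{align*}
n\underline\sigma_n^2/(\log n)^{p/(p-2)}\to\infty .
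\end{align*}
The choice $\gamma=EY_i^2$, estimated by $E_nY_i^2$, always gives a valid test. For $d=1$, (\ref{main1}) contains Theorem 1 of \citet{arm12}.\footnote{We read that theorem as in its proof, with $\underline\sigma_n^2$ in the denominator of $c_n$ and with limit $\exp(-e^{-r})$.} The constants in (\ref{main1b}) are those of \citet{kab11} and \citet{ac16}. The extra $d-1$ in (\ref{main1}) arises because a bound on the variance leaves the aspect ratios of the rectangle free.

For smaller windows, the Gaussian exponent $u^2/2$ has to be replaced. Define
\begin{align}\label{Jdef}
J_R(\theta)=\max\left\{a-b:\ 0\le a\le2,\ \tfrac14\le b\le1,\ E\big(e^{-a\theta Y_i-b\theta^2Y_i^2}\mid X_i\in R\big)\le1\right\}.
\end{align}
For $i=1,\ldots,2d$, let $\beta_i(R)$ be the average of $h$ over the $i$th face of $R$, divided by its average over $R$. (When $d=1$, the faces are the endpoints.) Let
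\begin{align}\label{Lamdef}
\Lambda_n(u)=\frac{u^{4d-1}}{4^d\sqrt{2\pi}}\int_{\omega(R)\ge v}\exp\left\{-u^2J_R\big(u/\sqrt{\omega(R)}\big)\right\}\prod_{i=1}^{2d}\beta_i(R)\,\frac{ds\,dt}{(t_1\cdots t_d)^2}.
\end{align}

\begin{theorem}\label{thm2}
Assume (\ref{null}), (i), (ii) and the following conditions.
\begin{itemize}
\item[(iv)] $f$ is H\"older continuous. For some $C,\nu>0$ and all $1$-Lipschitz $g$ with $|g|\le1$,
$|E(g(Y_i)|X_i=x)-E(g(Y_i)|X_i=x')|\le C\|x-x'\|^\nu$ for all $x,x'$.
\item[(v)] $v/\log n\to\infty$ and $\log v=o(\log n)$.
\end{itemize}
Suppose that $\mathcal X_0$ is not empty. Then, for every positive sequence $u$ with $u^2\sim2\log n$,
\begin{align}\label{main2}
P(\sqrt nT_n\le u)-\exp(-\Lambda_n(u))\to0 .
\end{align}
Moreover, $u_n=\inf\{u\ge\sqrt L:\Lambda_n(u)\le1\}$ satisfies $u_n^2\sim2\log n$, and
\begin{align*}
P\left(u_n(\sqrt nT_n-u_n)\le r\right)\to\exp(-e^{-r}).
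\end{align*}
\end{theorem}

The outcome may be discrete, and no moment above the second is required. With more than two moments the ranges (iii) and (v) overlap, so that, along subsequences, they cover all $\underline\sigma_n\to0$ with $v/\log n\to\infty$.

The following corollary evaluates $\Lambda_n$ in three cases. The first two show that the order of $v$ required by (iii) cannot be lowered.

\begin{corollary}\label{cor1}
Assume (i), (ii), (iv) and $m\equiv0$. Let $P_n$ be the probability in (\ref{main1}) with $\gamma=EY_i^2$.
\begin{itemize}
\item[(a)] Assume (v), and let $|Y_i|^3$ be uniformly integrable under the conditional distributions. Put $\kappa(x)=E(Y_i^3|X_i=x)/E(Y_i^2|X_i=x)$. If $(\log n)^3/v\to\tau<\infty$, then $P_n\to\exp(-K_\tau e^{-r})$, where
\begin{align*}
K_\tau=\frac1{EY_i^2}E\left[Y_i^2\int_1^\infty\exp\left(\frac{\kappa(X_i)}3\sqrt{\frac{8\tau}w}\right)\frac{dw}{w^2}\right].
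\end{align*}
If $(\log n)^3/v\to\infty$, then $P_n\to0$ when $\kappa$ is positive somewhere, and $P_n\to1$ when $\kappa$ is negative everywhere.
\item[(b)] Assume (v). Let $Y_i$ be independent of $X_i$ and bounded below, with $P(Y_i>y)\sim cy^{-p}$ for some $c>0$ and $2<p<3$. If $v=o((\log n)^{p/(p-2)})$, then $P_n\to0$.
\item[(c)] Let the conditional distributions of $Y_i$ be symmetric, with $Y_i^4$ uniformly integrable under them, and take $\underline\sigma_n=0$. Then $P(\sqrt nT_n\le q(c_n^*,3d-\frac32,r))\to\exp(-e^{-r})$, where
\begin{align*}
c_n^*=\frac{3n}{(d-1)!(\log n)^2}\,E\left[\frac{E(Y_i^2|X_i)^2}{E(Y_i^4|X_i)}\right].
\end{align*}
\end{itemize}
\end{corollary}

Without symmetry, the condition $v/\log n\to\infty$ cannot be dropped from Theorem \ref{thm2}. Let $d=1$, and let $Y_i$ be independent of $X_i$, equal to $-1$ with probability $\pi_0$ and to $\pi_0/(1-\pi_0)$ otherwise. The longest run of $-1$'s has length about $\log n/\log(1/\pi_0)$. If $v\le C\log n$ and $\pi_0$ is near one, this run is an admissible window and $nT_n^2$ is at least its length, so even the first order term $2\log n$ is wrong. Apart from part (c), we do not derive the limit when $v=O(\log n)$.

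To estimate $\Lambda_n$, divide $[0,1]^d$ into $\lceil n^{1/(4d)}\rceil^d$ equal cubic cells and clip each $Y_i$ to $[-n^{1/20},n^{1/20}]$. In each cell where the clipped values have a negative average, subtract that average from them. Let $\hat P$ be the distribution obtained by drawing $i$ at random and pairing the modified $Y_i$ with a uniform point in the cell of $X_i$. Let $\hat\Lambda_n$ be (\ref{Lamdef}) computed under $\hat P$, and for $0<\alpha<1$ put
\begin{align*}
\hat q_{1-\alpha}=\inf\{u\ge\sqrt L:\hat\Lambda_n(u)\le-\log(1-\alpha)\}.
\end{align*}
(If some cell is empty, put $\hat q_{1-\alpha}=\sqrt{2L}$.)

\begin{theorem}\label{thm3}
Assume (i), (ii), (iv) and (v), and let $E(|Y_i|^p|X_i)$ be bounded for some $p>2$. Under (\ref{null}), $P(\sqrt nT_n>\hat q_{1-\alpha})$ tends to $\alpha$ if $\mathcal X_0$ is nonempty and to zero otherwise. Whether or not (\ref{null}) holds, $\hat q_{1-\alpha}^2\le(2+o_P(1))\log n$.
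\end{theorem}

The test does not use $p$ or $\nu$, and it needs no first stage estimate of the contact set. By the last statement, correcting the size does not raise the critical value to first order.

\section{Conclusion}

Variance weighted KS statistics have an extreme value limit under weak moment conditions, in any dimension, and for windows down to just above $\log n$ observations. With three moments, critical values based on a variance alone are justified above $(\log n)^3$ observations and can fail completely below. There, an estimate of (\ref{Lamdef}) restores the nominal level.

\section*{Appendix: Proofs}

We first pass to a Poisson sample and reduce the distribution of the maximum to an integral of tail probabilities of single rectangles (Lemma \ref{poisson}). We then evaluate this integral under (iii), and under (iv) and (v).

Throughout, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, (\ref{null}), (i) and (ii) hold, $L\to\infty$, $v/L\to\infty$ and $u^2\sim2L$. Note that (iii) implies $v/L\to\infty$, and that $c\le h\le C$. Put $Z_i=-Y_i$ and
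\begin{align*}
S(B)=\sum_iZ_iI(X_i\in B),\qquad Q(B)=\sum_iZ_i^2I(X_i\in B).
\end{align*}
Call $R$ an \emph{exceedance} at $(u,v)$ if $S(R)>u\sqrt{Q(R)}$ and $Q(R)\ge v$.

\paragraph{Reduction to a Poisson sample.}
Let $\epsilon=n^{-1/8}$. Since $n\hat\sigma^2=Q-S^2/n$, the event $\sqrt nT_n>u$ implies an exceedance at $((1-\epsilon)u,v)$. It is implied by an exceedance at $(u,(1+\epsilon)v)$, unless there is one at $(n^{1/4},v)$.

Suppose that a sample has an exceedance $R$, and delete at random a fraction $O(n^{-1/3})$ of the sample. Given the sample, the deleted part of $Q(R)$ has mean $O(n^{-1/3})Q(R)$. The deleted part of $S(R)$ has mean $O(n^{-1/3})S(R)$ and variance $O(n^{-1/3})Q(R)$, and $Q(R)\le S(R)^2$. By the Markov and Chebyshev inequalities, $R$ remains an exceedance at $((1-\epsilon)u,(1-\epsilon)v)$ with probability tending to one.

With probability tending to one, the actual sample is nested between Poisson samples of mean sizes $n\pm n^{2/3}$. It is therefore enough to find the limiting probability of no exceedance in a Poisson sample of mean size $n'=n+O(n^{2/3})$, and to check that it is unaffected by relative changes of order $\epsilon$ in $u$ and $v$. Exceedances at $(n^{1/4},v)$ are then ruled out by letting $r\to\infty$. From now on the sample is Poisson.

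\paragraph{Preliminary bounds.}
Let $\bar m(B)=n'E[Y_iI(X_i\in B)]\ge0$. For complex $(a,b)$ in a compact subset of $\{\operatorname{Re}b>0\}$ and real $x$, we have $|e^{ax-bx^2}-1-ax-(a^2/2-b)x^2|\le Cx^2\min(1,|x|)$. The exponential formula for Poisson processes gives, for $0\le\theta\le1$,
\begin{align}\label{mgf}
Ee^{a\theta S(B)-b\theta^2Q(B)}=\exp\left\{-a\theta\bar m(B)+\theta^2\omega(B)\left[a^2/2-b+O(\varepsilon(\theta)+n^{-1/3})\right]\right\}.
\end{align}
We often split the range of $Q$ into \emph{slices} $[w,w(1+u^{-2}))$. If $Q$ is in this slice and $S>u'\sqrt Q$ with $0\le u'\le2u$, then
\begin{align}\label{slice}
a\theta S-b\theta^2Q\ge(a-b)u'^2-4b\qquad\text{for }\theta=u'/\sqrt w\text{ and }a,b\ge0 .
\end{align}

Give the set of rectangles the measure $d\mu=(u^2/2)^{2d}(t_1\cdots t_d)^{-2}ds\,dt$. Then
\begin{align}\label{count}
\mu\{A:\omega(A)\ge w\}\le Cu^{4d}(n/w)\log^{d-1}(2+n/w),
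\end{align}
which is $e^{L+o(L)}$ when $w$ is of order $v$. A \emph{unit} of $A$ in direction $j$ is the length $2t_j/u^2$. Let $A^M$ be $A$ with each face moved outward by $M$ units, and let $\mathcal B_M(A)$ be the block of rectangles $R$ with $A\subseteq R\subseteq A^M$. By scaling,
\begin{align}\label{slide}
\mu\{A:R\in\mathcal B_M(A)\}=V_M
\end{align}
does not depend on $R$, and $V_M\to M^{2d}$. This gives a union bound: the probability that some rectangle has a given property is at most $V_1^{-1}\int P(\text{some }R\in\mathcal B_1(A)\text{ has it})\,d\mu(A)$.

\begin{lemma}\label{maximal}
Fix $a,b>0$ and let $\ell=a\theta S-b\theta^2Q$ with $0\le\theta\le1$. For each rectangle $D$, $E\sup_{R\subseteq D}e^{\ell(R)}\le Ce^{C\theta^2\omega(D)}$. If $M$ is fixed and $\theta^2\omega(A)=O(u^2)$, then $\sup_{R\in\mathcal B_M(A)}\ell(R\setminus A)$ has bounded exponential moments of every fixed order.
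\end{lemma}
\begin{proof}
Let $g(x)=\max(ax-bx^2,-1)$, so that $|g(x)|\le C\min(1,|x|)$ and $|g(x)-ax|\le Cx^2$. The sum of $g(\theta Z_i)$ over $X_i\in R$ is at least $\ell(R)$, and its mean is at most $C\theta^2\omega(D)$. After centering, it is a signed sum of $2^d$ values of the centered process $U$ indexed by rectangles that share the lower corner of $D$. Doob's $L^2$ inequality, applied in one coordinate at a time, gives $E\sup e^{\pm2^dU}\le4^dEe^{\pm2^dU(D)}\le4^de^{C\theta^2\omega(D)}$. For the second claim, split $A^M\setminus A$ into $3^d-1$ disjoint boxes, on each of which $\theta^2\omega=O(1)$, and use independence.
\end{proof}

For $\omega(A)\ge v/4$ define
\begin{align*}
p_A(y,z)=P\left(S(A)>(u-y/u)\sqrt{Q(A)},\ Q(A)\ge v(1-z/u^2),\ \tfrac12\le Q(A)/\omega(A)\le2\right),
\end{align*}
and put $p_A=0$ otherwise.

\begin{lemma}\label{crude}
Uniformly in $A$, $z$ and $|y|\le u^2$, $p_A(y,z)\le\exp\{-(u-y/u)^2/2+o(L)\}$. Also, there is a sequence $\eta_n\to0$, with $\eta_nu^2\to\infty$, for which the following hold.
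\begin{itemize}
\item[(a)] With probability at least $1-e^{-3L}$, $Q(R)\ge(1-\eta_n)\omega(R)$ for all $R$ with $\omega(R)\ge v/4$.
\item[(b)] With probability tending to one, every exceedance has $Q(R)\le(1+\eta_n)\omega(R)$.
\item[(c)] The event $Q(A)>(1+\eta_n/2)\omega(A)$ contributes $o(1)$ to $\int p_A(y,z)\,d\mu$, uniformly in $y\le u$ and $z$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim follows from (\ref{mgf}) and (\ref{slice}) with $(a,b)=(1,\frac12)$, summed over $O(u^2)$ slices. By a diagonal argument it suffices to prove (a)--(c) for fixed small $\eta>0$ and large $n$.

For (a), (\ref{mgf}) with $(a,b)=(0,1)$ and a small fixed $\theta$ gives $P(Q(A)<(1-\eta/2)\omega(A))\le e^{-c\omega(A)}$. If $R\in\mathcal B_1(A)$ violates (a), this event occurs. The union bound gives $e^{L+o(L)-cv}\le e^{-3L}$.

On a slice with $\omega(A)\le(1-c)w$, the choice $(a,b)=(1,\frac14)$ bounds the probability that $S(A)>u'\sqrt{Q(A)}$ by $\exp\{-(\frac12+\frac c4)u'^2+o(L)\}$. With (\ref{count}), this proves (c).

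For (b), only $O(L^2)$ slices matter, since $Q([0,1]^d)\le Cn$ with probability tending to one. By Lemma \ref{maximal}, the last bound holds for a whole block $\mathcal B_1(A)$. For fixed $\delta>0$, this excludes violations with $\omega(R)\ge\delta w$. Each interval lies in a union of two adjacent dyadic intervals of comparable length. Hence every $R$ with $\omega(R)<\delta w$ lies in one of $O(L^dn/w)$ rectangles $D$ with $\omega(D)\le C\delta w$. By Lemma \ref{maximal} with $(a,b)=(4,1)$, the probability that $D$ contains an exceedance with $Q$ in the slice is at most $Ce^{-3u^2+C\delta u^2}$. This suffices when $\delta$ is small.
\end{proof}

\paragraph{Poisson approximation.}
Let $\mathcal F$ be the family of rectangles with all sides in $[\underline t,\overline t]$, where $0\le\underline t<\overline t\le1$ may depend on $n$. Let $\mathcal F^*$ consist of those $A$ with sides in $[\underline t/2,\overline t]$ and $\omega(A)\ge v/4$. Let $D_i(x)$ be the slab swept out when the $i$th face of $A$ moves outward by $x$ units. In the next lemma, $\beta(A)$ is any function with values in a fixed compact subset of $(0,\infty)^{2d}$.

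\begin{lemma}\label{poisson}
Suppose that the following hold.
\begin{itemize}
\item[(H1)] For all sequences $y,z=o(u^2)$, $\int_{\mathcal F^*}p_A(y,z)\,d\mu\le C\exp\{y+o(|y|+|z|)\}$.
\item[(H2)] For a finite measure $\Gamma$, all fixed $y,z$ and all continuous $g$, $\int_{\mathcal F}g(\beta(A))p_A(y,z)\,d\mu\to e^y\int g\,d\Gamma$. This remains true when $\underline t$ is multiplied by $1+o(1)$.
\item[(H3)] For fixed $x,y,z$ and $i$, $u^2\omega(D_i(x))/\omega(A)-2\beta_i(A)x\to0$ in the measure $p_A(y,z)\,d\mu$, on the set of $A\in\mathcal F^*$ with $D_i(x)\subseteq[0,1]^d$.
\item[(H4)] For some $\delta>0$ and each $M$, $\iint_{\mathcal F^*\times\mathcal F^*}\min(1,n|A^M\cap B^M|)\,d\mu\,d\mu\le e^{(2-\delta)L+o(L)}$.
\end{itemize}
Then the probability that $\mathcal F$ contains no exceedance tends to $e^{-\lambda}$, where $\lambda=\int\prod_i\beta_i\,d\Gamma$.
\end{lemma}
\begin{proof}
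Call an exceedance $R$ \emph{proper} if $Q(R)\le(1+\eta_n)\omega(R)$ and if $Q(G)\ge(1-\eta_n)\omega(G)$ for every rectangle $G\subseteq R$ with $\omega(G)\ge\omega(R)/2$. This depends only on the data in $R$. By Lemma \ref{crude}, all exceedances are proper with probability tending to one. Let $E_A=E_A^M$ be the event that $\mathcal B_M(A)\cap\mathcal F$ contains a proper exceedance, and put
\begin{align*}
W=V_M^{-1}\int I(E_A)\,d\mu(A).
\end{align*}
By (\ref{slide}), $W\ge1$ if $\mathcal F$ contains a proper exceedance, and $W=0$ otherwise. We let $n\to\infty$ and then $M\to\infty$.

\emph{Step 1: domination.} For a rectangle $G$ put
\begin{align*}
\hat\theta=u/\sqrt{Q(G)},\qquad y_G=u^2-\hat\theta S(G),\qquad z_G=u^2\max(0,1-Q(G)/v).
\end{align*}
Let $\Pi$ be $\mu\otimes P$ restricted to $G\in\mathcal F^*$ and $\frac12\le Q(G)/\omega(G)\le2$. Then $\Pi(y_G<y,z_G\le z)=\int_{\mathcal F^*}p_G(y,z)\,d\mu$ for $z\ge0$. By Lemma \ref{crude} and (\ref{count}), this is at most $e^{y+o(L)}$ for $y\ge-u^2$. Also $\Pi(y_G<-u^2)\le e^{-3L+o(L)}$, and we discard this set from now on. Use (H1) along subsequences with $|y|+z=o(u^2)$, and the bound $e^{y+o(L)}$ along subsequences with $|y|+z\ge cu^2$. It follows that $\Pi(y_G<y,z_G\le z)\le Ce^{y+(|y|+z)/160}$ uniformly. Summing over unit squares,
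\begin{align}\label{tight}
\int e^{-y_G-(|y_G|+z_G)/80}\,d\Pi\le C .
\end{align}

For $R\supseteq G$, the inequality $S(R)>u\sqrt{Q(R)}$ is equivalent to
\begin{align}\label{exact}
\hat\theta S(R\setminus G)-\frac{\hat\theta^2Q(R\setminus G)}{1+\sqrt{Q(R)/Q(G)}}>y_G .
\end{align}
Suppose that $R$ is a proper exceedance and $\omega(G)\ge\frac23\omega(R)$. Then $\frac12\le Q(G)/\omega(G)\le2$, $Q(R)\le4Q(G)$ and $\hat\theta^2Q(R\setminus G)\ge z_G$. With $\ell=\hat\theta S-0.3\hat\theta^2Q$, (\ref{exact}) therefore implies
\begin{align}\label{key}
\ell(R\setminus G)\ge y_G+z_G/30 .
\end{align}
Take $G=A$, and apply Lemma \ref{maximal} and Markov's inequality with the better of the exponents $0.9$ and $1.1$. This gives, without using (H1)--(H4),
\begin{align}\label{dom}
P(E_A\mid\text{data in }A)\le C_M\,e^{-y_A-(|y_A|+z_A)/40}.
\end{align}

\emph{Step 2: the mean of $W$.} Let $H(x)=E\exp\sup_{0\le t\le x}(\sqrt2\,\mathbb B(t)-t)$ for a Brownian motion $\mathbb B$. We claim that
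\begin{align}\label{mean}
EW\to\lambda_M\equiv\int\prod_{i=1}^{2d}\frac{H(M\beta_i)}M\,d\Gamma .
\end{align}
Since $H(x)/x\to1$ as $x\to\infty$ (this is the constant $H_1=1$ of \citealp{pick69}), we have $\lambda_M\to\lambda$.

By (\ref{tight}) and (\ref{dom}), we may restrict $\Pi$ to $|y_A|,z_A\le K$ and let $K\to\infty$ afterward. Only $A$ with sides at least $\underline t/(1+4M/u^2)$ contribute. Among these, (H2) shows that $A\in\mathcal F$ and $z_A=0$ outside a set of vanishing measure, and that the distribution of $(\beta(A),y_A)$ tends to $\Gamma(d\beta)e^ydy$. Properness can be ignored, by parts (a) and (c) of Lemma \ref{crude} and because $Q(A^M\setminus A)=O_P(\omega(A)/u^2)$. The same parts give $Q(A)/\omega(A)\to1$ in measure.

Suppose that $A^M\in\mathcal F$ and condition on the data in $A$. Index $R\in\mathcal B_M(A)$ by the displacements $x\in[0,M]^{2d}$ of its faces. The set $R\setminus A$ consists of the disjoint slabs $D_i(x_i)$ and of boxes along the edges of $A$. On the edge boxes $\hat\theta^2\omega=O(u^{-2})$, so their centered sums and sums of squares are uniformly negligible, by Doob's and Markov's inequalities. On the slabs, $\hat\theta^2\omega(D_i(x))-2\beta_ix\to0$ by (H3), and the Lindeberg condition holds because $\varepsilon(\hat\theta)\to0$. Hence $\hat\theta^2Q(D_i(x))-2\beta_ix\to0$, and the functional central limit theorem applies to the centered sums. So the left side of (\ref{exact}), plus $\hat\theta\bar m(R\setminus A)$, is asymptotically distributed as the process
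\begin{align}\label{field}
\sum_{i=1}^{2d}\left(\sqrt2\,\mathbb B_i(\beta_ix_i)-\beta_ix_i\right),
\end{align}
with independent Brownian motions $\mathbb B_i$.

It remains to show that $A^M\in\mathcal F$ and $\Xi_A\equiv\hat\theta\bar m(A^M\setminus A)\to0$ in measure. We compute $\int P(A^M\text{ is a proper exceedance in }\mathcal F)\,d\mu(A)$ in two ways. The map $A\mapsto A^M$ changes $\mu$ by a factor $1+o(1)$, so the integral tends to the total mass of $\Gamma$, by (H2) and Lemma \ref{crude}. On the other hand, let $\mathcal N$ be the normal variable (\ref{field}) at $x=(M,\ldots,M)$. Up to an error that vanishes as $n\to\infty$ and then $K\to\infty$, the integral equals
\begin{align*}
\int I(A^M\in\mathcal F)\,P(\mathcal N>y_A+\Xi_A)\,d\Pi ,
\end{align*}
where the probability is over $\mathcal N$ alone. Since $Ee^{\mathcal N}=1$, the integral of the larger function $P(\mathcal N>y_A)$ also tends to the total mass of $\Gamma$. The difference of the two integrands thus tends to zero in measure, for each $K$. This proves both assertions. Now (\ref{mean}) follows by integrating against $\Gamma(d\beta)e^ydy$ the probability that the maximum of (\ref{field}) exceeds $y$.

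\emph{Step 3: close pairs.} Let $\rho(A,B)=\omega(A\cap B)/\sqrt{\omega(A)\omega(B)}$. Fix $\eta_0>0$ so small that $\rho>1-2\eta_0$ forces $A\cap B$ to carry at least $3/4$ of the volume, and of the $\omega$-measure, of both $A$ and $B$. Call $B$ \emph{close} to $A$ if $\rho>1-\eta_0$.

Let $\rho(A_1,A_2)>1-2\eta_0$ and $G=A_1\cap A_2$. Let $k\in\mathbb R^{2d}$ list the signed distances between corresponding faces of $A_1$ and $A_2$, in units of $G$. In these coordinates $d\mu(A_1)d\mu(A_2)\le d\mu(G)\,dk$. On the support of $\Pi$, $\hat\theta^2\omega(A_1\triangle A_2)\ge c\|k\|$. If $E^1_{A_1}$ and $E^1_{A_2}$ both occur, then $G\in\mathcal F^*$, and averaging (\ref{key}) over the two exceedances gives
\begin{align*}
\tfrac12\ell(A_1\triangle A_2)+\tfrac12\sum_{i=1}^2\sup_{R\in\mathcal B_1(A_i)}\ell(R\setminus A_i)\ge y_G+z_G/30 .
\end{align*}
Condition on the data in $G$. For fixed $0<a<0.6$, (\ref{mgf}) gives $Ee^{a\ell(A_1\triangle A_2)}\le e^{-c\|k\|}$. By H\"older's inequality with exponent $1.05$ and Lemma \ref{maximal}, the exponential moments of orders $0.9$ and $1.1$ of the left side are at most $Ce^{-c\|k\|}$. Arguing as for (\ref{dom}) and using (\ref{tight}),
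\begin{align}\label{double}
\limsup_n\iint_{\rho>1-2\eta_0,\ \|k\|\ge K}P(E^1_{A_1}\cap E^1_{A_2})\,d\mu\,d\mu\le Ce^{-cK}.
\end{align}

Let $U_A$ be the part of $W$ that comes from $B$ close to $A$. On $E_A$, choose a proper exceedance $R\in\mathcal B_M(A)\cap\mathcal F$. Then $U_A\ge1$ by (\ref{slide}). If every exceedance $R'$ counted in $U_A$ has its faces within $\sqrt M$ units of those of $R$, then $U_A\le(1+2/\sqrt M)^{2d}+o(1)$. If some $R'$ does not, consider the pairs $(A_1,A_2)$ with $R\in\mathcal B_1(A_1)$ and $R'\in\mathcal B_1(A_2)$. They have measure $V_1^2$, and for large $M$ they are counted in (\ref{double}) with $K=\sqrt M/2$. A given $A_1$ arises in this way from a set of $A$ of measure at most $CV_M$. Therefore
\begin{align}\label{near}
\lim_{M\to\infty}\limsup_nV_M^{-1}\int E[I(E_A)\min(1,|U_A-1|)]\,d\mu(A)=0 .
\end{align}

\emph{Step 4: other pairs.} For given $A$, replace the data in $A^M$ by an independent copy, and let $E_B'$ and $W_A'$ be the resulting versions of $E_B$ and $W$. Then $W_A'$ is distributed as $W$ and is independent of $E_A$.

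Let $\theta_A=u/\sqrt{\omega(A)}$ and $\ell_A=\theta_AS-\theta_A^2Q/2$. A proper exceedance $R\in\mathcal B_M(A)$ has $\ell_A(R)\ge u^2/2-o(L)$. By Lemma \ref{maximal}, $E_A$ therefore implies $\ell_A(A)\ge u^2/2-o(L)$, outside an event of probability $e^{-3L}$. In particular, $P(E_A)\le e^{-L+o(L)}$. Applying (\ref{mgf}) on $A\setminus B$, $B\setminus A$ and $A\cap B$ gives, for $a=1/(1+\rho)$,
\begin{align*}
Ee^{a[\ell_A(A)+\ell_B(B)-u^2]}\le\exp\{u^2[a^2(1+\rho)-2a]+o(L)\}=e^{-u^2/(1+\rho)+o(L)}.
\end{align*}
The same bound holds if $\ell_B(B)$ is computed from the resampled data. The events $E_B$ and $E_B'$ can differ only if one of the two samples has a point in $A^M\cap B^M$. Tilting by the exponential above multiplies the Poisson intensities by at most $e$, so the tilted probability of such a point is at most $Cn|A^M\cap B^M|$. Hence
\begin{align*}
E[I(E_A)|I(E_B)-I(E_B')|]\le\min(1,n|A^M\cap B^M|)\,e^{-u^2/(1+\rho)+o(L)}+3e^{-3L}.
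\end{align*}
By (H4) and (\ref{count}), the integral of this over pairs with $\rho<\eta_1$ vanishes when $\eta_1>0$ is small. For each $A$, $\mu\{B:\rho\ge\eta_1\}\le Cu^{4d}$. So the pairs with $\eta_1\le\rho\le1-\eta_0$ contribute at most $e^{L-2L/(2-\eta_0)+o(L)}\to0$. For the same reason, the integral of $P(E_A\cap E_B')=P(E_A)P(E_B)$ over close pairs vanishes. Together with (\ref{near}), this shows that
\begin{align*}
\mathcal E\equiv V_M^{-1}\int E[I(E_A)\min(1,|W-W_A'-1|)]\,d\mu(A)
\end{align*}
satisfies $\lim_M\limsup_n\mathcal E=0$.

Finally, let $\mathcal L(\tau)=Ee^{-\tau W}$. In $-\mathcal L'(\tau)=V_M^{-1}\int E[I(E_A)e^{-\tau W}]\,d\mu$, replace $W$ by $W_A'+1$. This gives $|\mathcal L'(\tau)+(EW)e^{-\tau}\mathcal L(\tau)|\le(1+\tau)\mathcal E$, and hence
\begin{align*}
|\mathcal L(\tau)-\exp\{-(1-e^{-\tau})EW\}|\le\tau(1+\tau)\mathcal E .
\end{align*}
Also $0\le\mathcal L(\tau)-P(W=0)\le e^{-\tau}$. Let $n$, $M$ and $\tau$ tend to infinity in that order.
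\end{proof}

Both of the remaining arguments use the following standard fact (see \citealp{brei68}, Chapter 10). Let $H_n$ be finite measures on $\mathbb R^k$. If $\int g\,dH_n\to c\int g$ for some $c\ge0$ and every $g$ with a smooth, compactly supported Fourier transform, then $H_n$ converges vaguely to $c$ times Lebesgue measure. If the Fourier transforms of the $H_n$ are bounded in $L^1([-1,1]^k)$, then the masses of all unit cubes are uniformly bounded. To see this, take $g\ge0$ of the stated kind. The first claim is L\'evy's continuity theorem for $g\,dH_n$, and the second follows by translating $g$.

\paragraph{Proof of Theorem \ref{thm1}.}
Let $\phi$ be the standard normal density.

\begin{lemma}\label{gauss}
Assume (iii), and let $\Delta_A=u'\bar m(A)/\sqrt{\omega(A)}$. Uniformly in $u/2\le u'\le2u$ and in $A$ with $\omega(A)\ge v/4$,
\begin{align*}
P\left(S(A)>u'\sqrt{Q(A)},\ \tfrac12\le Q(A)/\omega(A)\le2\right)=(e^{-\Delta_A}+o(1))\,\phi(u')/u' .
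\end{align*}
The same holds if we also require $|Q(A)/\omega(A)-1|\le u^{-2}$.
\end{lemma}
\begin{proof}
Write $u$ for $u'$, and take a subsequence along which $\Delta_A\to\Delta\in[0,\infty]$. With $\theta=u/\sqrt{\omega(A)}$, put $x_1=\theta S-\theta^2Q/2-u^2/2$ and $x_2=\theta^2Q-u^2$. The event in question is
\begin{align*}
x_1>-\tfrac12\big(\sqrt{u^2+x_2}-u\big)^2,\qquad-u^2/2\le x_2\le u^2 .
\end{align*}
It implies $x_1>-|x_2|/5$, so its indicator is at most $e^{x_1+|x_2|/4-|x_1|/4}$. For $k\in\{0,\pm\frac14\}$ define $H_{n,k}(\cdot)=(u/\phi(u))E[e^{x_1+kx_2};x_1\in\cdot\,]$. By (\ref{mgf}) and (iii), its Fourier transform is
\begin{align*}
\sqrt{2\pi}\,u\exp\{-u^2\xi^2/2-(1+i\xi)\Delta_A+o(1)\},
\end{align*}
locally uniformly in $\xi$. All three measures are thus bounded on unit intervals and tend vaguely to $e^{-\Delta}$ times Lebesgue measure. So the region $|x_1|>K$ contributes $O(e^{-K/4})\phi(u)/u$ to the probability. The measure $H_{n,1/4}+H_{n,-1/4}-2H_{n,0}$ tends vaguely to zero and carries the weight $2\cosh(x_2/4)-2$. On $|x_1|\le K$ we may therefore restrict to $x_2=o(1)$. What remains is $(e^{-\Delta}\int_0^Ke^{-x}dx+o(1))\phi(u)/u$. Let $K\to\infty$.
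\end{proof}

Let $u$ be the critical value in (\ref{main1}), so that $\phi(u)/u\sim e^{-r}/(c_nL^{3d-1})$. Only this relation is used below, and it survives the perturbations of $u$ and $v$ made in the Poisson reduction. Fix $0<\delta<1/d$. We apply Lemma \ref{poisson} with $\underline t=0$, $\overline t=e^{-\delta L}$ and $\beta\equiv(1,\ldots,1)$. In the variables $x=n|A|/v$ and $l_j=-(\log t_j)/L$, $j<d$,
\begin{align*}
d\mu=(u^2/2)^{2d}(n/v)L^{d-1}x^{-2}\,dx\,dl\,ds .
\end{align*}
For $x\ge c$ the range of $l$ is bounded, and for fixed $x$ it tends to a simplex of volume $(1-d\delta)^{d-1}/(d-1)!$. By continuity of translation in $L^1$, the averages of $h$ and $m$ over $A$, and of $h$ over its slabs, converge in $L^1(ds)$ to the values at $s$. This holds uniformly in the side lengths. In particular, $\omega(A)/v-xh(s)\to0$ in measure. So for measurable $B$ and $w>0$,
\begin{align}\label{limitmu}
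\frac{(d-1)!\,v}{nL^{3d-1}}\,\mu\{A\in\mathcal F:s\in B,\ \omega(A)\ge wv\}\to\frac{(1-d\delta)^{d-1}}w\int_Bh .
\end{align}
These facts, (\ref{count}) and Lemma \ref{gauss} give (H1) and (H3). Condition (H4) holds because $A^M$ and $B^M$ can meet only if their corners are within $Ce^{-\delta L}$ of each other. By Lemma \ref{gauss}, any subsequence has a further subsequence along which (H2) holds with
\begin{align*}
\lambda=\lim\frac{\phi(u)}u\int_{\mathcal F}I(\omega(A)\ge v)e^{-\Delta_A}\,d\mu .
\end{align*}
Now $\Delta_A\to\infty$ in measure on $\{m(s)>0\}$. By (\ref{limitmu}), $\lambda\le(1-d\delta)^{d-1}(\gamma_0/\gamma)e^{-r}$. If $\mathcal X_0$ agrees with an open set up to a null set, then eventually $\Delta_A=0$ for each $s$ in that open set, and equality holds.

For exceedances outside $\mathcal F$, apply (\ref{dom}) with $M=1$ to the family of all rectangles. Lemma \ref{gauss} gives $p_A(y,z)\le Ce^{y+|y|/80}\phi(u)/u$ for $y\ge-u^2$, the bound being trivial for $y>u^2/2$. Hence $P(E_A^1)\le C\phi(u)/u$. By the change of variables above, the set of $A$ with $\omega(A)\ge v/4$ and a side longer than $\overline t/2$ has measure at most $(C\delta+o(1))u/\phi(u)$. So the probability of an exceedance outside $\mathcal F$ is at most $C\delta+o(1)$. Letting $\delta\to0$ proves the claims about $T_n$. Estimating $\gamma$ only changes $r$ by $o_P(1)$.

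For $T_n'$, take $\underline t=\underline t_n$ and $v=cn\underline t_n^d$, with $c$ so small that $\omega\ge4v$ on all admissible rectangles. By Lemma \ref{crude}(a), they all have $Q\ge2v$ with probability tending to one, so the constraint on $Q$ has no effect. Now $\phi(u)/u\sim e^{-r}\underline t_n^dL^{-2d}$, and (\ref{limitmu}) is replaced by $\underline t_n^dL^{-2d}\mu\{A\in\mathcal F:s\in B\}\to|B|$. Rectangles with all sides at least $\underline t_n/2$ have measure $O(u/\phi(u))$, and those among them with a side longer than $\overline t/2$ have measure $o(u/\phi(u))$. The rest of the argument is unchanged. \qed

\paragraph{Proof of Theorem \ref{thm2}.}
Here $L\sim\log n$. Truncating $Y_i$ in (iv) and using (ii) shows that $h$ is continuous and $m$ is H\"older continuous.

Let $F$ be a distribution of $Z=-Y$ with $E_FZ\le0$ that obeys the bounds in (ii), such as any mixture of the conditional distributions. Define $J_F$ as in (\ref{Jdef}), and put $\zeta=-E_FZ/(\theta E_FZ^2)\ge0$. As in (\ref{mgf}),
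\begin{align}\label{psi}
\psi(a,b)\equiv\frac{E_Fe^{a\theta Z-b\theta^2Z^2}-1}{\theta^2E_FZ^2}=-a\zeta+a^2/2-b+O(\varepsilon(\theta)),
\end{align}
locally uniformly in $\{\operatorname{Re}b>0\}$. The remainder is analytic, so its derivatives obey the same bound. We record four consequences for small $\theta$.
\begin{itemize}
\item[(J1)] $J_F(\theta)\ge\frac12+\min(\zeta,\frac14)-C\varepsilon(\theta)$. This follows by taking $a=1$.
\item[(J2)] If $\theta,\zeta\to0$, the maximizer $(a,b)$ tends to $(1,\frac12)$ and $J_F\to\frac12$. At the maximizer, $\psi=0$ and $\partial_a\psi+\partial_b\psi=0$. If also $\theta'/\theta\to1$, then $J_F(\theta')-J_F(\theta)=o(|\theta'/\theta-1|)$. Indeed, $(a\theta/\theta',b\theta^2/\theta'^2)$ is feasible at $\theta'$ and $a-2b\to0$, and the roles of $\theta$ and $\theta'$ can be exchanged.
\item[(J3)] Suppose that $\frac12\le\theta'/\theta\le2$ and that the expectations in (\ref{Jdef}) for $(F,\theta)$ and $(F',\theta')$ differ by at most $\delta\theta^2$ for all $(a,b)$ there. Then $|J_F(\theta)-J_{F'}(\theta')|\le C\delta$. Indeed, both expectations are convex in $(a,b)$ and at most $1-c\theta^2$ at $(0,1)$, so moving a fraction $C\delta$ of the way toward $(0,1)$ restores feasibility.
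\item[(J4)] If $\zeta=0$ and the remainder in (\ref{psi}) is $O(\delta)$ with $\delta\to0$, then $J_F(\theta)=\frac12-\psi(1,\frac12)+O(\delta^2)$. Indeed, the two equations in (J2) give $(a,b)=(1,\frac12)+O(\delta)$, and $a-b$ equals $\frac12-\frac12(a-1)^2$ minus the remainder at $(a,b)$.
\end{itemize}
By (J3), $\Lambda_n$ is continuous on $[\sqrt L,2\sqrt L]$. Uniformly on this interval,
\begin{align}\label{size}
\log\Lambda_n(u)=L-u^2/2+o(L).
\end{align}
The upper bound follows from (J1) and (\ref{count}). For the lower bound, $m\le1/v$ on a cube of side $v^{-C}=n^{-o(1)}$ containing a point of $\mathcal X_0$. The rectangles in this cube with $v\le\omega\le2v$ have measure $n^{1-o(1)}$, and (J2) applies to them.

The next lemma deals with the random truncation. It holds the realized sum of squares nearly fixed and integrates over the size of the window.

\begin{lemma}\label{green}
Let $u\to\infty$, $\theta=u/\sqrt w\to0$ and $\zeta\to0$, where $F$ may vary with $u$. Let the pairs $(S_\tau,Q_\tau)$, $w/3\le\tau\le3w$, satisfy
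\begin{align}\label{family}
Ee^{a\theta S_\tau-b\theta^2Q_\tau}=\exp\{\tau\theta^2\psi(a,b)+O(u^{-4})\},
\end{align}
uniformly in $\tau$ and locally uniformly in $\{\operatorname{Re}b>0\}$. Then, for smooth $\chi\ge0$ supported in $[\frac13,3]$,
\begin{align*}
\theta^2\int\chi(\tau/w)P\left(S_\tau>u\sqrt{Q_\tau},\ w\le Q_\tau<w+\theta^{-2}\right)d\tau=(\chi(1)+o(1))\frac{e^{-u^2J_F(\theta)}}{\sqrt{2\pi}\,u}.
\end{align*}
\end{lemma}
\begin{proof}
Let $(a,b)$ be the maximizer in (J2), and put $x_1=\theta S_\tau-\theta^2Q_\tau$ and $x_2=\theta^2Q_\tau-u^2$. Define a measure on $\mathbb R^2$ by
\begin{align*}
H_n(\cdot)=\sqrt{2\pi}\,u\theta^2\int\chi(\tau/w)E[e^{a\theta S_\tau-b\theta^2Q_\tau};(x_1,x_2)\in\cdot\,]\,d\tau .
\end{align*}
Let $\Psi(\xi)=\psi(a+i\xi_1,b+i\xi_1-i\xi_2)$ and $\tilde\chi(s)=\int\chi(t)e^{ts}dt$. We have $\operatorname{Re}\Psi\le\psi(a,b)=0$. By (\ref{family}), the Fourier transform of $H_n$ is, on compact sets,
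\begin{align*}
\sqrt{2\pi}\,u^3e^{-i\xi_2u^2}\tilde\chi(u^2\Psi(\xi))+O(1/u).
\end{align*}
By (\ref{psi}), $\Psi(\xi)-(i\xi_2-\xi_1^2/2)$ tends to zero on compact sets, together with its derivatives. By (J2), this difference and its $\xi_1$-derivative vanish at the origin. It is therefore $o(\xi_1^2+|\xi_2|)$, uniformly on compact sets. Also $|\tilde\chi(s)|\le C(1+|s|)^{-2}$ for $\operatorname{Re}s\le0$, by integration by parts.

Let $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)d\xi$ with $\hat g$ smooth and compactly supported. Rescale $\xi_1$ by $u$ and $\xi_2$ by $u^2$. Dominated convergence, with bound $C(1+\xi_1^2+|\xi_2|)^{-2}$, gives
\begin{align*}
\int g\,dH_n\to\sqrt{2\pi}\,\hat g(0)\iint e^{-i\xi_2}\tilde\chi(i\xi_2-\xi_1^2/2)\,d\xi_2\,d\xi_1=(2\pi)^2\hat g(0)\chi(1)=\chi(1)\int g .
\end{align*}
Thus $H_n$ tends vaguely to $\chi(1)$ times Lebesgue measure, and the same bound shows that it is uniformly bounded on unit squares. The event in the lemma is $\{0\le x_2<1,\ x_1+x_2/2>O(u^{-2})\}$, and
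\begin{align*}
a\theta S_\tau-b\theta^2Q_\tau=u^2J_F(\theta)+ax_1+(a-b)x_2 .
\end{align*}
The result follows because $\int_0^1\int_{-x_2/2}^\infty e^{-x_1-x_2/2}dx_1dx_2=1$.
\end{proof}

From now on, $\beta(A)$ is the vector in (\ref{Lamdef}). For continuous $g>0$ put
\begin{align*}
N(g)=\frac1{\sqrt{2\pi}\,u}\int_{\omega(A)\ge v}g(\beta(A))\,e^{-u^2J_A(u/\sqrt{\omega(A)})}\,d\mu ,
\end{align*}
so that $\Lambda_n(u)=N(\prod_i\beta_i)$.

\begin{lemma}\label{first}
Under the conditions of Theorem \ref{thm2}, for all sequences $y,z=o(u^2)$,
\begin{align*}
\int g(\beta(A))p_A(y,z)\,d\mu=N(g)\exp\{y+o(1+|y|+|z|)\}.
\end{align*}
\end{lemma}
\begin{proof}
By (\ref{size}), $N(g)=n^{o(1)}$, so terms of order $n^{-c}$ can be ignored on both sides. By Lemma \ref{crude}, (J1) and (\ref{count}), this applies to rectangles with $\omega(A)>cn^\delta$, for any fixed $0<\delta<\frac14$. The interval $[n^{-3/(4d)},n^{-1/(2d)}]$ contains at least $cL$ disjoint intervals $[T/5,5T]$. Choose $T$ so that rectangles with a side in $[T/5,5T]$ contribute a fraction $O(1/L)$ of $N(g)$.

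Every rectangle with $\omega(A)\le Cn^\delta$ has a side $t_j\le T$. Assign it to the first such $j$. A \emph{fiber} is obtained by fixing $j$, $s_j$ and the intervals in the other coordinates, and letting $t_j$ range over $(0,\min(T,1-s_j)]$. Let $F$ be the $f$-weighted mixture of the conditional distributions of $Z_i$ over the fixed face, and put $\tau=n'P(X_i\in A)E_FZ^2$. By uniform continuity, $\tau\sim\omega(A)$ along the fiber, and $\beta(A)$ varies by $o(1)$. The measure induced by $g(\beta)\mu$ on the fiber is both $(1+o(1))K\tau^{-2}d\tau$ and $(1+o(1))K\omega^{-2}d\omega$, with one constant $K$ depending on the fiber.

The functions $e^{a\theta Z-b\theta^2Z^2}$ are uniformly bounded and Lipschitz in $Z$. By (iv), their expectations given $X_i\in A$ differ from those under $F$ by $O(n^{-c_0})$ for some $c_0>0$. We take $c_0$ small enough that the same is true if the face is moved by up to $\sqrt T$, and we take $\delta<c_0$. For $w\le Cn^\delta$, the pairs $(S(A),Q(A))$ along the fiber then satisfy (\ref{family}), and $J_A-J_F=o(u^{-2})$ by (J3). Let $\bar w$ be the largest value of $\omega$ on the fiber, and let
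\begin{align*}
\mathcal I(x)=\frac K{\sqrt{2\pi}\,u}\int_{v\le w\le\min(x,n^\delta)}e^{-u^2J_F(u/\sqrt w)}\frac{dw}{w^2}.
\end{align*}
The fiber contributes $(1+o(1))\mathcal I(\bar w)$ to $N(g)$.

For the left side, put $u'=u-y/u$ and $v'=v(1-z/u^2)$, and split $Q\ge v'$ into slices $[w,w(1+u'^{-2}))$. For fixed $\eta>0$, the values of $w$ with $\zeta\ge\eta$ contribute $O(n^{-c})$ in total to both sides. On the left this follows from (\ref{slice}) and (\ref{family}) with $(a,b)=(1,\frac12)$, and on the right from (J1). We may therefore assume that $\zeta\to0$ uniformly.

Apply Lemma \ref{green} at level $u'$ to each slice. The weight $(\tau/w)^{-2}$, times the indicator of $\frac12\le Q/\omega\le2$, lies between two smooth functions $\chi(\tau/w)$ with $\chi(1)=1$. This gives an asymptotic equality when the fiber covers $w/3\le\tau\le3w$. Otherwise it gives an upper bound, after the missing values of $\tau$ are filled in by compound Poisson pairs that satisfy (\ref{family}) exactly. Slices with $w>2\bar w$ contribute nothing. By (J2), the sum over slices may be replaced by an integral, and
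\begin{align*}
u'^2J_F\big(u'/\sqrt{wv'/v}\big)=u^2J_F(u/\sqrt w)-y+o(|y|+|z|).
\end{align*}
Apart from the ignored terms, the contribution of the fiber to the left side thus lies between $\mathcal I(\bar w/4)$ and $\mathcal I(4\bar w)$, up to the factor $\exp\{y+o(1+|y|+|z|)\}$.

It remains to show that $\mathcal I(4\bar w)-\mathcal I(\bar w/4)$ integrates to $o(N(g))$ over the fibers. For fibers with $s_j\le1-5T$, this follows from the choice of $T$. If $s_j>1-5T$, decrease $s_j$ by any amount between $5T$ and $\sqrt T$. This changes $K$ and the integrand of $\mathcal I$ by a factor $1+o(1)$. So $\mathcal I(4\bar w)$ is at most twice the contribution to $N(g)$ of the rectangles on the new face with $t_j\le5T$. Averaging over the shift shows that these fibers contribute $O(\sqrt T)N(g)$.
\end{proof}

Write $\Lambda_n(u;v)$ to show the dependence on $v$. Apply Lemma \ref{first} once as stated, and once at $(u',v')$ with $y=z=0$. The left sides agree up to a factor $1+o(1)$, so for $y,z=o(u^2)$,
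\begin{align}\label{ratio}
\Lambda_n\big(u-y/u;\,v(1-z/u^2)\big)=\Lambda_n(u;v)\exp\{y+o(1+|y|+|z|)\}.
\end{align}

Suppose that $\Lambda_n(u)\to\lambda\in(0,\infty)$, and let $\mathcal F$ be the family of all rectangles. Along subsequences, $N(g)\to\int g\,d\Gamma$ for a finite measure $\Gamma$ with $\int\prod_i\beta_i\,d\Gamma=\lambda$. Lemma \ref{first} gives (H1) and (H2), and uniform continuity of $h$ gives (H3). For (H4),
\begin{align*}
\iint_{\mathcal F^*\times\mathcal F^*} n|A^M\cap B^M|\,d\mu\,d\mu=n\int\mu\{A\in\mathcal F^*:x\in A^M\}^2dx\le Cn(u^{4d}L^d)^2=e^{L+o(L)}.
\end{align*}
By Lemma \ref{poisson}, the probability of no exceedance tends to $e^{-\lambda}$. By (\ref{ratio}), the Poisson reduction applies, so $P(\sqrt nT_n\le u)\to e^{-\lambda}$. Continuity and (\ref{size}) give $\Lambda_n(u_n)=1$ and $u_n^2\sim2L$, and (\ref{ratio}) gives $\Lambda_n(u_n+r/u_n)\to e^{-r}$. This proves the extreme value limit. If $\Lambda_n(u)$ tends to zero or infinity, (\ref{ratio}) forces $u_n(u-u_n)$ to tend to $+\infty$ or $-\infty$ respectively. This completes the proof of (\ref{main2}). \qed

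\paragraph{Proof of Corollary \ref{cor1}.}
Let $u$ be the critical value in question. By (\ref{main2}), we need the limit of
\begin{align*}
\Lambda_n(u)=\frac{\phi(u)}u\int_{\omega(A)\ge v}e^{u^2(1/2-J_A)}\prod_i\beta_i(A)\,d\mu .
\end{align*}
Let $\delta\to0$ in (\ref{limitmu}). Under the normalized measure there, the diameter of $A$ tends to zero, $\beta_i(A)\to1$, and $(s,\omega(A)/v)$ has limiting density $h(s)w^{-2}$.

In (a), $\kappa$ is continuous. Since $|e^{x-x^2/2}-1-x+x^3/3|\le C|x|^3\min(1,|x|)$, (J4) gives, uniformly in $A$,
\begin{align*}
u^2\left(\tfrac12-J_A\right)=\frac{u^3}{3\sqrt{\omega(A)}}\left(\frac{E(Y_i^3|X_i\in A)}{E(Y_i^2|X_i\in A)}+o(1)\right).
\end{align*}
If $\tau<\infty$, then $u^3/\sqrt v\to\sqrt{8\tau}$, and bounded convergence gives $\Lambda_n(u)\to K_\tau e^{-r}$. If $u^3/\sqrt v\to\infty$, then $\Lambda_n(u)\to\infty$ by Fatou's lemma when $\kappa$ is positive somewhere, and $\Lambda_n(u)\to0$ by bounded convergence when $\max\kappa<0$.

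In (b), $\varepsilon(\theta)$ is of order $\theta^{p-2}$. The function $e^{x-x^2/2}-1-x$ is nonnegative for $x\le0$ and at least one for $x\le-2$. Since $Z_i$ is bounded above, $\psi(1,\frac12)\ge c\theta^{p-2}-C\theta$. By (J4), $u^2(\frac12-J_A)\ge cu^pv^{1-p/2}\to\infty$ for $v\le\omega(A)\le2v$. Hence $\Lambda_n(u)\to\infty$.

In (c), first take $v=(\log n)^{3/2}$. By symmetry, the remainder in (\ref{psi}) is $O(\theta^2)$. Since $e^{-x^2/2}\cosh x=1-x^4/12+O(x^4\min(1,x^2))$, (J4) gives
\begin{align*}
u^2\left(\tfrac12-J_A\right)=-\frac{u^4}{12\,\omega(A)}\left(\frac{E(Y_i^4|X_i\in A)}{E(Y_i^2|X_i\in A)}+o(1)\right).
\end{align*}
Use (\ref{limitmu}) at the scale $L^2$ in place of $v$, with (\ref{count}) for domination. Since $u^4\sim4L^2$ and $\int_0^\infty w^{-2}e^{-c/w}dw=1/c$, we get $\Lambda_n(u)\sim c_n^*L^{3d-1}\phi(u)/u\to e^{-r}$.

To remove the truncation, it remains to exclude rectangles with $Q<2v$ and $S>u'\sqrt Q$ in the original sample, where $u'=(1-\epsilon)u$. By Lemma \ref{crude}(a), we may assume that they have $\omega\le4v$. They then lie in $O(nL^d)$ boxes of volume $O(v/n)$. With probability tending to one, each box holds at most $k=\lceil Cv\rceil$ observations, so the rectangles pick out at most $nL^C$ distinct subsets. Condition on all $X_i$ and $|Y_i|$, so that the signs are independent and symmetric. By concavity of $\log\cosh\sqrt x$, each subset satisfies
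\begin{align*}
P(S>u'\sqrt Q)\le e^{-u'^2}\prod_i\cosh(u'|Y_i|/\sqrt Q)\le e^{-u'^2}\cosh^k(u'/\sqrt k)\le e^{-u'^2/2-c\sqrt L}.
\end{align*}
Since $ne^{-u'^2/2}\le L^C$, the sum over subsets tends to zero. \qed

\paragraph{Proof of Theorem \ref{thm3}.}
We return to the original sample and take $p\le3$. With probability tending to one, each cell holds at least $cn^{3/4}$ observations, and its share of the sample is correct up to a factor $1+O(n^{-c})$. By Hoeffding's inequality and a finite net, the following cell averages of the clipped outcome are then also within $n^{-c}$ of their expectations: those of $Y$, $Y^2$ and $|Y|^p$, and those of $e^{-a\theta Y-b\theta^2Y^2}$ for all $\theta\le1$ and all $(a,b)$ in (\ref{Jdef}). Clipping changes each of these expectations, other than that of $|Y|^p$, by $O(n^{-c})$. We work on this event.

The distribution $\hat P$ satisfies (\ref{null}) by construction, and it satisfies (i) and (ii) with bounds that do not depend on $n$. So (J1) and (\ref{count}) give $\log\hat\Lambda_n(u)\le L-u^2/2+o(L)$ on $[\sqrt L,2\sqrt L]$. This proves the last claim.

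Now assume (\ref{null}) and $\mathcal X_0\ne\emptyset$. The amounts subtracted in the cells are $O(n^{-c})$, and $h$ is H\"older continuous because $p>2$. Hence $f$, $h$ and the conditional expectations in (\ref{Jdef}) are estimated with uniform error $O(n^{-c})$. By (J3), the integrands of $\hat\Lambda_n$ and $\Lambda_n$ agree up to a factor $1+o(1)$ where $v/2\le\omega\le n^{c/2}$. Larger rectangles are negligible in both integrals, by (J1), (\ref{count}) and (\ref{size}). Therefore, uniformly on $[\sqrt L,2\sqrt L]$,
\begin{align*}
(1-o(1))\Lambda_n(u;v(1+Cn^{-c}))\le\hat\Lambda_n(u)\le(1+o(1))\Lambda_n(u;v(1-Cn^{-c})).
\end{align*}
By (\ref{size}) and (\ref{ratio}), $\hat q_{1-\alpha}=u_n+(r+o_P(1))/u_n$, where $e^{-r}=-\log(1-\alpha)$. Theorem \ref{thm2} shows that the rejection probability tends to $\alpha$.

If (\ref{null}) holds and $\mathcal X_0$ is empty, then $m\ge c$, so $E(e^{10d(\theta Z_i-\theta^2Z_i^2/2)}|X_i)\le1$ for all small $\theta$. Given the $X_i$, rectangles pick out at most $(n+1)^{2d}$ subsets, and only $O(L^2)$ slices matter. By (\ref{slice}), the probability of an exceedance at $(\sqrt{L/2},v)$ is at most $Cn^{2d}L^2e^{-5dL/2}+o(1)\to0$. Since $\hat q_{1-\alpha}\ge\sqrt L$, the rejection probability tends to zero. \qed

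\begin{thebibliography}{99}

\bibitem[Andrews and Shi(2013)]{as13}
Andrews, D.~W.~K. and X.~Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

\bibitem[Armstrong(2012)]{arm12}
Armstrong, T.~B. (2012). On the asymptotic distribution of variance weighted KS statistics. arXiv:1202.0101.

\bibitem[Armstrong(2014)]{arm14}
Armstrong, T.~B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.

\bibitem[Armstrong(2015)]{arm15}
Armstrong, T.~B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics} 186, 51--65.

\bibitem[Armstrong and Chan(2016)]{ac16}
Armstrong, T.~B. and H.~P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43.

\bibitem[Arratia et~al.(1989)]{agg89}
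Arratia, R., L.~Goldstein and L.~Gordon (1989). Two moments suffice for Poisson approximations: the Chen-Stein method. \emph{Annals of Probability} 17, 9--25.

\bibitem[Breiman(1968)]{brei68}
Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

\bibitem[Chernozhukov et~al.(2013)]{clr13}
Chernozhukov, V., S.~Lee and A.~M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

\bibitem[Chetverikov(2018)]{chet18}
Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.

\bibitem[Jing et~al.(2003)]{jsw03}
Jing, B.-Y., Q.-M. Shao and Q.~Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31, 2167--2215.

\bibitem[Kabluchko(2011)]{kab11}
Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. \emph{Stochastic Processes and their Applications} 121, 515--533.

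\bibitem[Kabluchko and Wang(2014)]{kw14}
Kabluchko, Z. and Y.~Wang (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Processes and their Applications} 124, 2824--2867.

\bibitem[Lee et~al.(2013)]{lsw13}
Lee, S., K.~Song and Y.-J. Whang (2013). Testing functional inequalities. \emph{Journal of Econometrics} 172, 14--32.

\bibitem[Ney and Spitzer(1966)]{ns66}
Ney, P. and F.~Spitzer (1966). The Martin boundary for random walk. \emph{Transactions of the American Mathematical Society} 121, 116--132.

\bibitem[Pickands(1969)]{pick69}
Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society} 145, 51--73.

\bibitem[Shao(1997)]{shao97}
Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Annals of Probability} 25, 285--328.

\bibitem[Sharpnack and Arias-Castro(2016)]{sa16}
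Sharpnack, J. and E.~Arias-Castro (2016). Exact asymptotics for the scan statistic and fast alternatives. \emph{Electronic Journal of Statistics} 10, 2641--2684.

\bibitem[Walther and Perry(2022)]{wp22}
Walther, G. and A.~Perry (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. \emph{Journal of the Royal Statistical Society, Series B} 84, 1608--1639.

\bibitem[Wang(2005)]{wang05}
Wang, Q. (2005). Limit theorems for self-normalized large deviation. \emph{Electronic Journal of Probability} 10, 1260--1285.

\bibitem[Ying and Zhou(2019)]{yz19}
Ying, A. and W.-X. Zhou (2019). On the asymptotic distribution of the scan statistic for empirical distributions. arXiv:1910.01809.

\end{thebibliography}

\end{document}
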